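\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[compress]{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\comp}{comp}

\title{\LARGE \bf Hiding Spots of a Stealthy Range Sensor Among Many Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We ask in how many places a sensor can hide from $n$ targets in 2D that measure their ranges to it with equal Gaussian noise. A hiding spot is a strict local minimizer of the determinant of the targets' Fisher information matrix. We prove that the largest possible number of hiding spots is of order $n^2$. Few of them can be deep: the largest number of positions separated by barriers of height $\delta$ in the smaller eigenvalue of this matrix is $n/(1+\delta)$, up to a factor of order $\log^2(4n/\delta)$. As a consequence, for a uniformly random information leakage level, the worst-case expected number of connected components of the stealthy region is $\sqrt n$, up to a factor of order $\log^2 n$.
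\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A range sensor that observes a group of targets may be observed by them in return. To remain stealthy, it must stay in the region where the information that the targets gather about it is below a prescribed level. As this level is raised, the region acquires a new piece at every strict local minimizer of the leaked information. We call these points \emph{hiding spots}, and we ask how many of them $n$ targets can create and how deep they can be.

This question lies between two lines of research. The first is \emph{sensor placement} based on the Fisher Information Matrix (FIM). The best configurations for one target are described in \cite{martinez,bishop,zhao}, and several targets are treated in \cite{moreno,xu}. These works aim at global optima. The closest work to ours is that of Yoosefian Nooshabadi, Sipahi, and Lessard \cite{source}, whose stealthiness constraint makes the sublevel sets of the FIM determinant the relevant object. They describe these sets for two targets. For four targets, they plot an example whose connectedness is very sensitive to the leakage level, and they leave the case $n\ge3$ for future study.

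The second line of research counts the \emph{critical points and cells} of fields generated by point sources. It includes Maxwell's problem on the equilibria of point charges \cite{gns,efo,abk} and the topology of reception zones in wireless networks \cite{kantor}. Upper bounds for such counts often come from real algebraic geometry \cite{zolotov}, and it is usually hard to decide whether actual sources can approach them. Oscillations of a prescribed depth can be counted by piecewise polynomial approximation. This method is due to Yomdin \cite{yomdin}, and a multiscale version is developed in \cite{coarse}. The bounds in \cite{coarse} require Sobolev norms that force continuity, whereas the leaked information is in general discontinuous at the targets.

Here we show that the largest number of hiding spots lies between $(n-4)(n-10)/24$ and $5n^2$ for $n\ge 11$. The algebraic bound thus has the correct order, even though the targets have only $2n$ coordinates. The count remains quadratic when the leaked information must be below any fixed positive fraction of its largest possible value. We then determine, up to logarithmic factors, the largest number of basins of each depth, and the worst-case expected number of pieces of the stealthy region at a random leakage level. The upper bounds need no assumption on the spacing of the targets. We are not aware of earlier estimates of these quantities for general $n$.

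\Cref{sec:setup} states the model and the questions. \Cref{sec:number} counts hiding spots. \Cref{sec:depth} bounds the number of deep basins and applies the result to the stealthy region. \Cref{sec:conclusion} lists what remains open.

\section{PROBLEM SETUP}\label{sec:setup}

Identify the plane with $\CC$. An \emph{arrangement} is a set $T=\{t_1,\dots,t_n\}$ of $n\ge2$ distinct targets, and the sensor may occupy any point $z$ of $X=\CC\setminus T$. Each target measures its range to the sensor with independent Gaussian noise of unit variance. The FIM is the sum of the orthogonal projections onto the $n$ lines of sight, so its trace is $n$. Its determinant is \cite{martinez}
\begin{equation*}
\J(z)=\sum_{1\le k<\ell\le n}\sin^2\beta_{k\ell}(z),
\end{equation*}
where $\beta_{k\ell}(z)$ is the angle that $t_k$ and $t_\ell$ subtend at $z$. The constraint of \cite{source} with \emph{information leakage level} $\gamma$ confines every sensor to the \emph{stealthy region}
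\begin{equation*}
\St_\gamma=\{z\in X:\J(z)\le\gamma^2\}.
\end{equation*}
We write $\comp(\gamma)$ for its number of connected components.

As is customary (see, e.g., \cite{bishop,zhao}), we double the bearing angles. Let
\begin{equation*}
K(z)=\frac{\bar z}{z},\qquad F(z)=\sum_{k=1}^nK(z-t_k).
\end{equation*}
Then $|F|^2=n+2\sum_{k<\ell}\cos2\beta_{k\ell}=n^2-4\J$, so
\begin{equation}\label{eq:JF}
\J=\frac{n^2-|F|^2}{4}=\lambda(n-\lambda),\qquad \lambda=\frac{n-|F|}{2}.
\end{equation}
Here $\lambda\in[0,n/2]$ is the smaller eigenvalue of the FIM. Thus $\J$ is an increasing function of $\lambda$, and the relevant levels are $0\le\gamma\le n/2$.

A \emph{hiding spot} is a strict local minimizer $z$ of $\J$ on $X$. It is an isolated point of $\St_\gamma$ when $\gamma^2=\J(z)$, so a component is born at this level.

We measure depth with $\lambda$, because one additional target changes $\lambda$ by at most $1$. A finite set $Z\subset X$ is \emph{$\delta$-separated} if every path in $X$ joining distinct $z,z'\in Z$ contains a point $x$ with
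\begin{equation}\label{eq:sep}
\lambda(x)\ge\max\bigl(\lambda(z),\lambda(z')\bigr)+\delta.
\end{equation}
Let $N(\delta)$ be the supremum of the sizes of such sets. We think of $N(\delta)$ as the number of basins of depth at least $\delta$.

\begin{problem}[\textit{number and depth of hiding spots}]\label{prob}
Over all arrangements of $n$ targets, find the order of magnitude of the largest number of hiding spots, of the largest value of $N(\delta)$, and of the largest expected value of $\comp(\gamma)$ for a random level $\gamma$.
\end{problem}

\begin{remark}
Every finite set of hiding spots is $\delta$-separated for some $\delta>0$. The count $N(\delta)$ also includes basins that have a flat bottom, or whose bottom is approached only at a target or at infinity.
\end{remark}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We use the bihomogeneous B\'ezout bound \cite{morgan}: two polynomials in $(z,\zeta)$ of bidegrees at most $(k_1,l_1)$ and $(k_2,l_2)$ have at most $k_1l_2+k_2l_1$ isolated common zeros in $\CC^2$. We apply it with $\zeta$ standing for $\bar z$. A nondegenerate critical point of a real-analytic function $f(z,\bar z)$ gives an isolated common zero of $f_z$ and $f_\zeta$, since their Jacobian is $-\frac14$ times the Hessian determinant of $f$.

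\section{THE NUMBER OF HIDING SPOTS}\label{sec:number}

We create many hiding spots near the center of a slightly perturbed regular polygon. The construction has three ingredients.

\paragraph{The local expansion}
For $|z|<\min_k|t_k|$, expanding $(\bar t_k-\bar z)/(t_k-z)$ in a geometric series gives
\begin{equation}\label{eq:taylor}
F(z)=-a_1\bar z+\sum_{j\ge0}z^j\bigl(b_{j+2}-a_{j+2}|z|^2\bigr),
\end{equation}
where the \emph{moments} of the arrangement are
\begin{equation*}
a_j=\sum_k t_k^{-j},\qquad b_j=\sum_k|t_k|^2t_k^{-j}.
\end{equation*}

\paragraph{Freedom in the moments}
Near a regular polygon, the first moments can be chosen independently.

\begin{lemma}\label{lem:moments}
Let $1\le M<d/2$. Every sufficiently small vector in $\CC^{2M}$ equals $(a_1,\dots,a_M,b_1,\dots,b_M)$ for some arrangement of $d$ targets in $\{\frac12<|t|<2\}$.
\end{lemma}

\begin{proof}
Put $\omega=e^{2\pi\ii/d}$ and $t_k=\omega^ke^{u_k+\ii v_k}$ with $u,v\in\mathbb R^d$. At $u=v=0$, the listed moments vanish. With $\hat u_j=\sum_ku_k\omega^{-jk}$, and likewise $\hat v_j$, the linear parts of $a_j$ and $b_j-a_j$ are
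\[
-j(\hat u_j+\ii\hat v_j)\qquad\text{and}\qquad 2\hat u_j,
\]
respectively. Since $2M<d$, the real vector $u_k=\frac2d\re\sum_{j=1}^Mx_j\omega^{jk}$ has $\hat u_j=x_j$ for $1\le j\le M$. Hence all the $\hat u_j$ and $\hat v_j$ can be prescribed freely, and the differential of the moment map is onto. The implicit function theorem gives the claim.
\end{proof}

\paragraph{A polynomial with many maxima}
The real part of the $j$th term of \eqref{eq:taylor} can have $j$ local maxima on a circle, yet this term uses only two moments. We let different terms dominate at different scales, in the spirit of Viro's patchworking \cite{viro}, so that their maxima accumulate.

\begin{lemma}\label{lem:model}
For every integer $B\ge1$, there is a polynomial
\begin{equation}\label{eq:G}
G(z)=\sum_{j=1}^Bz^j\bigl(g_j-g_j'|z|^2\bigr),\qquad g_j,g_j'\in\CC,
\end{equation}
such that $\re G$ has at least $B(B+3)/6$ nondegenerate local maxima with pairwise different values.
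\end{lemma}

\begin{proof}
For $\nu\ge1$, let $W_\nu(z)=z^\nu(1-|z|^2)$. Its real part $r^\nu(1-r^2)\cos\nu\theta$ has $\nu$ nondegenerate local maxima given by $r^2=\nu/(\nu+2)$ and $\cos\nu\theta=1$. They lie in $\frac12<|z|<1$.

Let $\nu_0<\dots<\nu_q=B$ be the progression with step $3$ and $\nu_0\in\{1,2,3\}$. Set $e_0=0$ and
\[
e_{i+1}-e_i=2\nu_i+5=2\nu_{i+1}-1.
\]
For a large $L$, define
\[
G(z)=\sum_{i=0}^qL^{e_i}W_{\nu_i}\bigl(L^{-2i}z\bigr).
\]
This has the form \eqref{eq:G}. For each $0\le j\le q$,
\[
L^{-e_j}G(L^{2j}z)=\sum_{i=0}^qL^{e_i-e_j}W_{\nu_i}\bigl(L^{2(j-i)}z\bigr).
\]
If $i<j$, then $e_j-e_i\ge(j-i)(2\nu_i+5)$, so both coefficients of the $i$th summand have modulus at most
\[
L^{e_i-e_j+2(j-i)(\nu_i+2)}\le L^{-(j-i)}.
\]
If $i>j$, then $e_i-e_j\le(i-j)(2\nu_i-1)$, and they have modulus at most
\[
L^{e_i-e_j-2(i-j)\nu_i}\le L^{-(i-j)}.
\]
Therefore $L^{-e_j}G(L^{2j}z)\to W_{\nu_j}(z)$ coefficientwise as $L\to\infty$. Nondegenerate maxima persist under $C^2$-small perturbations. So for large $L$, the function $\re G$ has at least $\nu_j$ of them in $\frac12L^{2j}<|z|<L^{2j}$, for every $j$. These annuli are disjoint. The total $\sum_j\nu_j$ equals $B(B+3)/6$ if $3$ divides $B$, and the larger number $(B+1)(B+2)/6$ otherwise.

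Let $z_1,z_2,\dots$ be these maximizers. Choose $\alpha\in\CC$ such that the numbers $\re(\alpha z_k)$ are distinct, and add $s\alpha z$ to $G$. The $k$th maximum persists, and its value has derivative $\re(\alpha z_k)$ at $s=0$. The values are therefore distinct for small $s>0$.
\end{proof}

We can now answer the first part of \cref{prob}.

\begin{theorem}\label{thm:count}
Let $n\ge2$.
\begin{enumerate}[(i)]
\item Every arrangement of $n$ targets has at most $5n^2$ hiding spots.
\item For every integer $d$ with $11\le d\le n$, some arrangement of $n$ targets has at least $(d-4)(d-10)/24$ hiding spots at which the Hessian of $\J$ is positive definite. The values of $\J$ at these spots are pairwise different and smaller than $d(2n-d)/4$.
\end{enumerate}
In particular, the largest number of hiding spots is $\Theta(n^2)$, and so is the largest number of levels $\gamma$ at which $\St_\gamma$ has an isolated point.
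\end{theorem}

\begin{proof}
(i) Let $\Pi(z)=\prod_k(z-t_k)$. The polynomial $\Pi F$ has bidegree at most $(n-1,1)$ in $(z,\bar z)$, so $H=|\Pi F|^2$ has bidegree at most $(n,n)$. By \eqref{eq:JF}, hiding spots are strict local maximizers of $f=\log H-\log|\Pi|^2$ on the open set $\{z\in X:F(z)\ne0\}$.

Take any finite set of hiding spots. For small $\alpha\in\CC$, the function $f+2\re(\alpha z)$ has a local maximum near each of them. By Sard's theorem, we may choose $\alpha$ so that all its critical points are nondegenerate. They satisfy
\[
\Pi H_z-\Pi'H+\alpha\Pi H=0
\]
and the conjugate equation. The bidegrees are at most $(2n,n)$ and $(n,2n)$, so there are at most $4n^2+n^2$ such points.

(ii) Put $M=\lfloor(d-1)/2\rfloor$ and $B=M-4\ge1$, and take $G$ from \cref{lem:model}. Place $n-d$ targets at distinct points far out on the positive real axis. They contribute exactly $n-d$ to $b_2$. Their contributions to $a_1,\dots,a_M$ and $b_3,\dots,b_M$ are as small as we like, and $b_1$ does not occur in \eqref{eq:taylor}.

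Fix these targets far enough out, and fix a real $f_0>n-d$ close enough to $n-d$. By \cref{lem:moments}, the other $d$ targets can then be chosen so that the whole arrangement has $b_2=f_0$ and any sufficiently small values of $a_1,\dots,a_M,b_3,\dots,b_M$. For small $\varepsilon>0$, put $\eta=\varepsilon^{B+5/2}$ and prescribe
\[
b_{j+2}=\eta\varepsilon^{-j}g_j,\quad a_{j+2}=\eta\varepsilon^{-j-2}g_j'\qquad(1\le j\le B),
\]
with the remaining moments in this list equal to zero. All these values are $O(\varepsilon^{1/2})$, so the choice is admissible.

Every target has $|t_k|>\frac12$, which gives $|a_j|,|b_j|\le n2^j$ for $j\ge2$. The terms of \eqref{eq:taylor} that we have not prescribed have $j\ge M-1=B+3$. After the substitution $z=\varepsilon x$, their sum is $O(\varepsilon^{B+3})$ in the $C^2$ norm on each bounded set of $x$. In the same norm,
\[
F(\varepsilon x)=f_0+\eta\bigl(G(x)+O(\varepsilon^{1/2})\bigr),
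\]
and hence
\begin{equation}\label{eq:limit}
\frac{|F(\varepsilon x)|^2-f_0^2}{2f_0\eta}\longrightarrow\re G(x)\qquad(\varepsilon\to0).
\end{equation}
By \eqref{eq:JF} and \cref{lem:model}, for small $\varepsilon$ the function $\J$ has at least $B(B+3)/6$ nondegenerate local minima with different values. These values tend to $(n^2-f_0^2)/4<d(2n-d)/4$. Finally, $B\ge(d-10)/2$ gives the stated count. The last assertion follows by taking $d=n$.
\end{proof}

\begin{remark}
The properties in (ii) hold on an open set of arrangements. For fixed $\kappa\in(0,1)$, the choice $d=\lfloor\kappa n/2\rfloor$ gives $\kappa^2n^2/96-O(n)$ hiding spots with $\J<\kappa n^2/4$. Also, $\re W_\nu$ has $\nu$ nondegenerate local minima, and these persist in the same way. So $n$ range sensors can have quadratically many positions at which they localize a target locally best.
\end{remark}

\section{THE NUMBER OF DEEP BASINS}\label{sec:depth}

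The hiding spots produced by \eqref{eq:limit} are shallow. This section shows that a quadratic count is only possible with shallow basins, and derives the consequences for $\comp(\gamma)$.

\subsection{Lower bounds}\label{sec:lower}

We use two families of arrangements.

\paragraph{Collinear arrangement}
Let $t_1<\dots<t_n$ be real. Then $\J=0$ at every real point of $X$. At the points of $X$ on the circle with diameter $[t_k,t_{k+1}]$, these two targets subtend a right angle, so their terms in $F$ cancel. There we have $|F|\le n-2$, that is, $\J\ge n-1$. The $n-1$ circles have disjoint interiors. Each interior contains real points of $X$, and so does the common exterior. Thus
\begin{equation}\label{eq:collinear}
\comp(\gamma)\ge n\qquad\text{for }0\le\gamma<\sqrt{n-1}.
\end{equation}

\paragraph{Nested arrangement}
A self-similar arrangement has basins of all depths at once.

\begin{proposition}\label{prop:nested}
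Let $4^h\le n<4^{h+1}$ with $h\ge2$. There is an arrangement of $n$ targets with the following property. For each $w\in\{1,4,\dots,4^{h-2}\}$, put $s_w=(4^h-4w)/3$. Then there are $4^{h-1}/w$ disjoint closed rectangles such that $\lambda\le s_w+\frac14$ at their centers, and $\lambda\ge s_w+w-\frac14$ at all points of $X$ on their boundaries.
\end{proposition}

\begin{proof}
For small $\tau>0$, place $4^h$ targets at the points $\sum_{l=0}^{h-1}\tau^{3l}v_l$, with digits $v_l\in\{\pm1\pm\ii\tau\}$. Place the other $n-4^h$ targets at $2,3,4,\dots$. Write $w=4^{h-j-1}$ with $1\le j\le h-1$. For each of the $4^j$ points $x=\sum_{l<j}\tau^{3l}v_l$, take the rectangle
\[
\mathcal R_x=x+\tau^{3j}\{y:|\re y|\le1,\ |\im y|\le1/\tau\}.
\]
For small $\tau$, the centers are at least $\tau^{3j-2}$ apart and the diameters are $O(\tau^{3j-1})$, so the rectangles are disjoint. The limits below are taken as $\tau\to0$ and are uniform in $z\in\mathcal R_x$.

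Each target on $[2,\infty)$ has $K(z-t)\to1$. Suppose that the digits of a target $t$ first differ from those of $x$ in position $l<j$, where $t$ has the digit $v_l'$. Then
\[
t-z=\tau^{3l}\bigl(v_l'-v_l+O(\tau^2)\bigr).
\]
For two choices of $v_l'$, we have $\re(v_l'-v_l)=\pm2$ and $K(z-t)\to1$. For the third, $v_l'-v_l=\pm2\ii\tau$ and $K(z-t)\to-1$. The targets considered so far therefore contribute $f_0+o(1)$ to $F(z)$, where
\[
f_0=n-4^h+\sum_{l<j}4^{h-l-1}=n-2s_w-4w\ge w.
\]

The remaining targets form four groups of size $w$, located at $x+\tau^{3j}(\pm1\pm\ii\tau+O(\tau^3))$. At $z=x$, all their terms tend to $1$. Hence $F(x)\to n-2s_w$ and $\lambda(x)\to s_w$.

At a boundary point $z\in X$, the terms of at least one group are all $-1+o(1)$. On a horizontal side, this holds for every group. On a vertical side, take the farther of the two groups along that side. In units of $\tau^{3j}$, its vertical offset from $z$ is at least $\tau-O(\tau^3)$ and its horizontal offset is $O(\tau^3)$. Therefore
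\[
|F(z)|\le(f_0-w)+3w+o(1),
\]
which means $\lambda(z)\ge s_w+w-o(1)$. A sufficiently small $\tau$ works for all the rectangles and all $w$.
\end{proof}

\subsection{Upper bound}\label{sec:upper}

We follow the strategy of \cite{yomdin,coarse}: cover the domain by cells, approximate the function on each cell, and count critical points of the approximations. To handle the singularities, we take annuli as cells and use the truncated expansions of the fast multipole method \cite{fmm}. The next lemma is a variant of standard decompositions of point sets in computational geometry \cite{ck}. We include a proof of the form that we need.

\begin{lemma}\label{lem:cover}
For every arrangement and every integer $1\le w\le n$, the set $X$ can be covered by at most $Cn/w$ cells
\begin{equation}\label{eq:cell}
A=\{z:r\le|z-a|\le R\},\qquad0\le r<R\le\infty,
\end{equation}
such that each set $\{z:r/2<|z-a|<2R\}$ contains at most $8(w-1)$ targets.
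\end{lemma}

\begin{proof}
\emph{Step 1: thinning the targets.} Any two half-open dyadic squares are nested or disjoint. We can therefore list the targets so that those in any dyadic square form a run of consecutive entries. Let $P$ consist of the entries in positions $w,2w,\dots$, so that $1\le|P|\le n/w$.

We claim that if $\{r/8<|z-a|<8R\}$ misses $P$, then $\{r<|z-a|<R\}$ contains at most $8(w-1)$ targets. By shrinking the latter annulus without losing targets, we may assume $0<r<R<\infty$. The disc $|z-a|<R$ meets at most four dyadic squares with side in $[2R,4R)$, and these lie in $|z-a|<8R$. The disc $|z-a|\le r/8$ meets at most four dyadic squares with side in $(r/4,r/2]$, and these lie in $|z-a|<r$. Remove the second family of squares from the union of the first. The resulting set contains $\{r<|z-a|<R\}$ and misses $P$. Its targets form at most eight runs, each of length at most $w-1$. This proves the claim.

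It remains to cover $\CC\setminus P$ by at most $C|P|$ cells \eqref{eq:cell} for which $\{r/16<|z-a|<16R\}$ misses $P$.

\emph{Step 2: the cells.} Call a nonempty $Y\subseteq P$ \emph{isolated} if $\diam Y<\dist(Y,P\setminus Y)$, where the distance to the empty set is infinite. Two isolated sets $Y,Y'$ are nested or disjoint. Otherwise, points $x\in Y\cap Y'$, $y\in Y\setminus Y'$, and $y'\in Y'\setminus Y$ would satisfy both $|x-y|<|x-y'|$ and $|x-y'|<|x-y|$. So there are fewer than $2|P|$ isolated sets. For each one, choose $a\in Y$ and take the cell with
\[
r=16\diam Y,\qquad R=\dist(Y,P\setminus Y)/16,
\]
provided that $r<R$.

Next, order $P$ as $q_1,q_2,\dots$ so that each point is as far as possible from its predecessors \cite{gonzalez}. Let $\rho_i$ be the distance from $q_i$ to its predecessors, with $\rho_1=\infty$. This sequence is nonincreasing. For $i\ge2$, put
\[
E_i=\{z:|z-q_i|\le3400\rho_i,\ \dist(z,P)\ge\rho_i/33\}.
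\]
By a packing argument, $E_i$ is covered by at most $C$ closed discs of radius $\rho_i/528$ centered in $E_i$. Take these discs as cells. Since $528=16\cdot33$, both kinds of cells satisfy the condition at the end of Step 1.

\emph{Step 3: the cells cover.} Let $z\notin P$, let $q$ be a nearest point of $P$, and put $\rho=|z-q|$.

Suppose first that no $q'\in P$ satisfies $\rho/32\le|q'-q|\le32\rho$. The set $Y$ of points of $P$ within $\rho/32$ of $q$ has $\diam Y\le\rho/16$ and $\dist(Y,P\setminus Y)\ge31\rho$. Every $a\in Y$ has $\rho\le|z-a|\le33\rho/32$. So $Y$ is isolated and its cell contains $z$.

Suppose now that such a $q'$ exists. Every point of $P$ is within $\rho/100$ of the initial segment $\{q_i:\rho_i>\rho/100\}$. Choose points of this segment within $\rho/100$ of $q$ and of $q'$. They are distinct and at most $33\rho$ apart. The later one, say $q_i$, thus satisfies $\rho/100<\rho_i\le33\rho$ and $|z-q_i|\le34\rho$. Hence $z\in E_i$.
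\end{proof}

The next lemma bounds the number of basins in one cell.

\begin{lemma}\label{lem:cell}
Let $0<\delta\le n$ and $p=\lceil\log_2(4n/\delta)\rceil$. Let $A$ be a cell \eqref{eq:cell} such that $\{r/2<|z-a|<2R\}$ contains at most $\delta/4$ targets. Then every $\delta$-separated set $Z$ satisfies $|Z\cap A|\le8p^2+8p+1$.
\end{lemma}

\begin{proof}
Translate so that $a=0$. For a target with $|t|\le r/2$, replace its term in $F$ by
\[
K(z-t)\bigl(1-(t/z)^p\bigr)=(\bar z-\bar t)\sum_{j=0}^{p-1}t^jz^{-j-1}.
\]
For a target with $|t|\ge2R$, replace it by
\[
K(z-t)\bigl(1-(z/t)^p\bigr)=(\bar t-\bar z)\sum_{j=0}^{p-1}z^jt^{-j-1}.
\]
Discard the other terms, and call the resulting sum $\Phi$. Since $|K|=1$, at every nonzero point of $A\cap X$ we have
\begin{equation}\label{eq:approx}
|F-\Phi|\le n2^{-p}+\delta/4\le\delta/2.
\end{equation}
Moreover, $|\Phi|^2$ is a Laurent polynomial in $(z,\bar z)$ whose exponents lie in $[-p,p]$.

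Let $Z'=(Z\cap A)\setminus\{0\}$. Choose an annulus $A'=\{r'\le|z|\le R'\}\subseteq A$ that contains $Z'$, with $0<r'<R'<\infty$. By \eqref{eq:JF}, \eqref{eq:sep}, and \eqref{eq:approx}, every path in $A'\cap X$ joining distinct $z,z'\in Z'$ has a point $x$ with
\[
|\Phi(x)|\le\min\bigl(|\Phi(z)|,|\Phi(z')|\bigr)-\delta.
\]
The same holds for every path in $A'$ from $z$ to $z'$. Indeed, such a path is a uniform limit of paths in $A'$ that avoid the finite set $T$, and $\Phi$ is continuous on $A'$. So on every such path, $|\Phi|^2$ falls at least $\delta^2$ below both endpoint values.

Let $g=|\Phi|^2+\re(\alpha z)$, where $|\alpha|R'<\delta^2/2$. By Sard's theorem, we can choose $\alpha$ so that $g$ has only nondegenerate critical points in $\CC\setminus\{0\}$ and is nonconstant on each boundary circle of $A'$. On every path as above, $g$ still falls strictly below both endpoint values.

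For $z\in Z'$, let $U_z$ be the component of $\{x\in A':g(x)\ge g(z)\}$ that contains $z$. This superlevel set is compact and semialgebraic, so it has finitely many components, each compact and path-connected. The sets $U_z$ are therefore pairwise disjoint, and a maximizer of $g$ on $U_z$ is a local maximizer of $g$ on $A'$.

It remains to count these local maximizers. After multiplication by monomials, $g_z$ and $g_{\bar z}$ are polynomials of bidegree at most $(2p,2p)$. So there are at most $8p^2$ interior critical points. On each boundary circle, $g$ is a nonconstant trigonometric polynomial of degree at most $2p$, and has at most $4p$ critical points. Thus $|Z'|\le8p^2+8p$.
\end{proof}

\subsection{Combining the bounds}

The two preceding subsections answer the second part of \cref{prob} up to a logarithmic factor.

\begin{theorem}\label{thm:depth}
For every arrangement of $n\ge2$ targets and every $0<\delta\le n$,
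\begin{equation}\label{eq:depth}
N(\delta)\le C\,\frac{n}{1+\delta}\,\log^2\frac{4n}{\delta}.
\end{equation}
Conversely, for every $n\ge2$, a single arrangement satisfies $N(\delta)\ge\frac1{128}\,\frac{n}{1+\delta}$ for all $\delta>0$.
\end{theorem}

\begin{proof}
Apply \cref{lem:cover} with $w=\lceil\delta/32\rceil$. Then $8(w-1)<\delta/4$ and $w\ge(1+\delta)/33$. Summing \cref{lem:cell} over the cells gives \eqref{eq:depth}.

For the converse, the bound $N(\delta)\ge1$ suffices if $n<16$ or $\delta\ge n/128$. Otherwise, use the arrangement of \cref{prop:nested}. Since $2\delta\le4^{h-2}$, there is a smallest admissible $w\ge2\delta$, and it satisfies $w\le8(1+\delta)$. The centers of the corresponding rectangles are $\delta$-separated, because $w-\frac12\ge\delta$. Their number is $4^{h-1}/w\ge n/(16w)$.
\end{proof}

\begin{remark}
By \eqref{eq:depth}, a family of $cn^2$ hiding spots can be $\delta$-separated only if $\log(4n/\delta)$ is at least of order $\sqrt n$. Some very low barriers are therefore unavoidable in \cref{thm:count}.
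\end{remark}

A shallow basin is a separate component of $\St_\gamma$ only for a short range of $\gamma$. This leads to the last part of \cref{prob}.

\begin{theorem}\label{thm:mean}
Let $n\ge2$.
\begin{enumerate}[(i)]
\item Let $\gamma$ be uniform on an interval $I\subseteq[0,n/2]$ of length $|I|>0$, and put $\mu=\min(n,n^{3/2}/|I|)$. Every arrangement satisfies
\[
\mathbb E\comp(\gamma)\le C\mu\log^2\frac{2n}{\min(|I|,1)}.
\]
If $I$ starts at $0$, every collinear arrangement satisfies $\mathbb E\comp(\gamma)\ge\mu/\sqrt2$. In particular, for $I=[0,n/2]$, the worst case lies between $c\sqrt n$ and $C\sqrt n\log^2n$.
\item Let $\gamma^2$ be uniform on $[0,n^2/4]$. Every arrangement satisfies $\mathbb E\comp(\gamma)\le C\log^3n$, and some arrangement satisfies $\mathbb E\comp(\gamma)\ge c\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\gamma^2=s(n-s)$ with $0\le s\le n/2$, so that $\St_\gamma=\{\lambda\le s\}$. We begin with the upper bounds, using the elder rule of persistent homology \cite{eh}.

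Let $Z=\{z_1,z_2,\dots\}\subset X$ be a finite set, ordered so that $\lambda(z_i)$ is nondecreasing. Let $m_i$ be the infimum of $\max\lambda$ over paths in $X$ from $z_i$ to an earlier point of $Z$, with $m_1=\infty$. Put $\delta_i=m_i-\lambda(z_i)$. The points with $\delta_i\ge\delta$ are $\delta$-separated, so
\begin{equation}\label{eq:bars}
\#\{i:\delta_i\ge\delta\}\le N(\delta).
\end{equation}
If $z_i$ is the earliest point of $Z$ in a component of $\St_\gamma$, then $\lambda(z_i)\le s\le m_i$. This confines $\gamma^2$ to an interval of length at most $n\min(\delta_i,n)$, and hence $\gamma$ to an interval of length at most $\sqrt{n\delta_i}$. By \eqref{eq:bars}, the expected number of components that meet $Z$ is at most
\begin{equation}\label{eq:mean1}
\frac1{|I|}\sum_i\min\bigl(|I|,\sqrt{n\delta_i}\bigr)\le\frac1{|I|}\int_0^{|I|}N(u^2/n)\,du
\end{equation}
in case (i), and at most
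\begin{equation}\label{eq:mean2}
\frac4n\sum_i\min(\delta_i,n)\le\frac4n\int_0^nN(\delta)\,d\delta
\end{equation}
in case (ii).

By Sard's theorem, $\gamma^2$ is almost surely a regular value of $\J$, and then every component of $\St_\gamma$ has interior points. Let $Z$ increase to a countable dense subset of $X$. By monotone convergence, the right-hand sides of \eqref{eq:mean1} and \eqref{eq:mean2} bound $\mathbb E\comp(\gamma)$.

Substituting \eqref{eq:depth} into \eqref{eq:mean2} gives $C\log^3n$. In \eqref{eq:mean1}, we have
\[
N(u^2/n)\le\frac{Cn^2}{n+u^2}\log^2\frac{2n}{u}.
\]
With $u_0=\min(|I|,1)$, the integral over $[0,u_0]$ is at most $Cnu_0\log^2(2n/u_0)$. If $|I|>1$, the integral over $[1,|I|]$ is at most $C\min(n|I|,n^{3/2})\log^2(2n)$. Since $nu_0\le\mu|I|$, the upper bound in (i) follows.

The lower bound in (i) follows from \eqref{eq:collinear} and $n-1\ge n/2$.

For the lower bound in (ii), note that $\J\to0$ at infinity, so $\mathbb E\comp(\gamma)\ge1$. We may thus assume $n\ge16$ and use \cref{prop:nested}. For $s_w+\frac14\le s<s_w+w-\frac14$, there are at least $4^{h-1}/w\ge n/(16w)$ components. These $h-1$ ranges of $s$ have lengths at least $w/2$. They are disjoint and lie in $[0,n/3]$, because $s_w+w=(4^h-w)/3$. On them, $d(\gamma^2)/ds=n-2s\ge n/3$. Therefore
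\[
\mathbb E\comp(\gamma)\ge\frac4{n^2}\cdot\frac n3\cdot\frac n{32}\,(h-1)=\frac{h-1}{24},
\]
where $h=\lfloor\log_4n\rfloor$.
\end{proof}

\section{CONCLUSION AND FUTURE RESEARCH}\label{sec:conclusion}

These results quantify the sensitivity that was observed for four targets in \cite{source}. With $n$ targets, the stealthy region can acquire a new component at quadratically many leakage levels. For any fixed arrangement, however, drawing $\gamma$ uniformly from an interval whose length is an inverse polynomial in $n$ leaves only $O(n\log^2n)$ components in expectation. Over the full range of levels, the worst-case expectation is $\sqrt n$ up to logarithmic factors.

We have not determined the largest value of $\comp(\gamma)$ at a single level chosen together with the arrangement. It is at least $n$ by \eqref{eq:collinear}, and \cref{thm:mean} shows that much larger values can occur only on a small set of levels. The leading constant in \cref{thm:count} and the need for the logarithmic factor in \cref{thm:depth} also remain open. Finally, our quadratic construction leaks information of order $n^2$, and it would be interesting to count the hiding spots whose leakage stays bounded as $n$ grows.

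\end{document}
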